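\documentclass[sigconf,screen,nonacm]{acmart}

\usepackage{amsmath}
\usepackage{tikz}

\title[Rectilinear Cost--Radius Trees on a Diagonal]{Rectilinear
Cost--Radius Trees on a Diagonal: A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given integer terminals in the Manhattan plane, one of them a source, is there
a spanning tree without Steiner points that meets both a length budget and a
radius budget?  Zhu recently proved this problem NP-complete by a reduction
whose analysis first forces the topology of every feasible tree.  We give a
shorter proof that needs no such step.  Each \textsc{Subset Sum} item becomes a
pair of terminals, and the pairs are placed along a diagonal.  The path from
the source to the last terminal must travel backward for every pair it visits
in full, and the tree must pay a parent edge for every other pair.  These two
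observations give exactly the required bounds.  As in the original theorem,
the hardness obtained is weak.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

A geometric reduction chooses its points, but it cannot choose its edges.  Any
two terminals may be joined, and much of the proof is often spent on trees
that nobody meant to build.

Cost--radius routing is a case in point.  A router wants little wire and short
paths from the source.  Cong et al.\ studied this pair of goals in 1992 and
left its complexity in the Manhattan plane unresolved~\cite{Cong1992}.  The
Prim--Dijkstra construction~\cite{Alpert1995} and light approximate
shortest-path trees~\cite{Khuller1995} showed how to trade one goal against
the other.  The classification came in 2026, when Zhu proved the
terminal-only decision problem NP-complete~\cite[Theorem~4.1]{Zhu2026}.

That proof, the only earlier one we know, reduces from \textsc{Partition}.  It
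places two terminals per item along a horizontal line, followed by one far
terminal.  In the intended trees, the path to the far terminal either visits
both members of a pair or leaves one as a leaf.  Three lemmas then handle
arbitrary feasible trees.  The first counts crossings of the gaps between
pairs, the second forces the tree to be a chain of pairs, and the third bounds
the total length of the connecting edges~\cite[Appendix~A]{Zhu2026}.

We keep Zhu's path-or-leaf choice and change the layout.  Along a diagonal,
different pairs occupy disjoint ranges in \emph{both} coordinates, so the
detours they cause add up in whatever order a path visits them.  The rest of
the tree is then accounted for by a parent-edge estimate that Cheong and Lee
used for a related Euclidean problem~\cite{CheongLee2012}.

This paper contributes the following:
\begin{itemize}
  \item We reprove Zhu's NP-completeness theorem in full
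  (Section~\ref{sec:theory}).  The reverse implication consists of two
  inequalities valid for every spanning tree of the constructed instance.  The
  only outside result used is the NP-completeness of \textsc{Subset Sum}.
  \item We read off the entire Pareto frontier of these instances, which can
  have \(2^n\) points on \(2n+2\) terminals, and observe that the same
  reduction works with diameter in place of radius
  (Section~\ref{sec:discussion}).
\end{itemize}

\section{The Cost--Radius Problem}
\label{sec:problem}

\subsection{Model}

An instance consists of a finite set \(V\subset\mathbb Z^2\) of terminals, a
root \(r\in V\), and integer budgets \(B\) and \(D\), all written in binary.
Any two terminals \(u,v\) can be joined by an edge of length
\(d(u,v)=\lVert u-v\rVert_1\), and no other vertices are allowed.  Write
\(L(\cdot)\) for the total edge length of a tree or path, \(d_T\) for distance
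along a spanning tree \(T\), and
\[
  R(T)=\max_{v\in V}d_T(r,v)
\]
for its radius.  The question is whether some spanning tree is
\emph{feasible}, meaning that \(L(T)\leq B\) and \(R(T)\leq D\).

\subsection{Neighboring models}

Ho et al.\ proved NP-completeness for simultaneous weight and diameter budgets
in weighted graphs~\cite{Ho1991}, where a reduction may simply omit unwanted
edges.  For planar point sets, Seo et al.\ proved it NP-hard to find a minimum
spanning tree of least radius or least diameter~\cite{Seo2009}.

The closest neighbor in technique is the reduction of Cheong and Lee from
\textsc{Knapsack} to Euclidean trees of bounded cost and bounded single-source
dilation~\cite{CheongLee2012}.  It uses three points per item.  The proof of
their Lemma~6 first normalizes a distinguished root path by edge exchanges.  It
then bounds the tree length from below by the length of that path plus
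nearest-neighbor distances of vertices the path misses.  We borrow this second
step and have no need for the first.

\section{NP-Completeness via a Diagonal Reduction}
\label{sec:theory}

\begin{theorem}[Zhu~\cite{Zhu2026}]
\label{thm:npc}
Deciding whether a rooted set of integer terminals in the Manhattan plane has a
terminal-only spanning tree \(T\) with \(L(T)\leq B\) and \(R(T)\leq D\) is
NP-complete under polynomial-time many-one reductions.
\end{theorem}

The problem is in NP: given a list of edges, one can check in polynomial time
that it is a spanning tree and compute its length and radius exactly.

For hardness we use \textsc{Subset Sum}, which is
NP-complete~\cite[problem SP13]{GareyJohnson1979}.  Its input is a list of
positive integers \(a_1,\ldots,a_n\) with sum \(S\) and a positive integer
\(t\leq S\).  It asks whether \(\sum_{i\in I}a_i=t\) for some
\(I\subseteq[n]=\{1,\ldots,n\}\).

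\subsection{The reduction}

Put \(K=3S\) and \(a_0=a_{n+1}=0\).  The terminals are
\begin{align*}
  p_i&=(iK+2a_i,\ iK) &&(0\leq i\leq n+1),\\
  q_i&=(iK,\ iK+a_i)  &&(1\leq i\leq n).
\end{align*}
The root is \(r=p_0\).  With \(z=p_{n+1}\) and \(X=d(r,z)=2(n+1)K\), the
budgets are
\[
  B=X+3S-t,\qquad D=X+2t.
\]
All these numbers are integers of magnitude \(O(nS)\), so the instance can be
written down in polynomial time.  Figure~\ref{fig:diagonal} shows an example.

Call the terminals with index \(i\) \emph{block \(i\)}.  A step from a block
to any later block goes right by at least \(K-2S=S\) and up by at least
\(K-S=2S\), so its length is at least \(3S\).  Since
\(0<d(p_i,q_i)=3a_i\leq3S\) for \(i\in[n]\), the terminals are distinct and
\begin{equation}
  \text{every edge at \(p_i\) or \(q_i\) has length at least \(3a_i\).}
  \label{eq:nearest}
\end{equation}

Draw edges as straight segments.  For a path \(P\) from \(r\) to \(z\), let its
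\emph{backward travel} \(b(P)\) be its total leftward movement plus its total
downward movement.  The net movement of \(P\) to the right and upward is \(X\),
and each unit traveled backward must be recovered.  Hence
\begin{equation}
  L(P)=X+2b(P).
  \label{eq:backward}
\end{equation}

\begin{figure}[t]
  \centering
  \begin{tikzpicture}[
      x=0.23cm,y=0.23cm,font=\footnotesize,
      term/.style={circle,draw=black!75,fill=white,
                   inner sep=0pt,minimum size=4pt},
      root/.style={rectangle,fill=black,inner sep=0pt,minimum size=5pt}
    ]
    \fill[black!9] (9,0) rectangle (11,27);
    \fill[black!9] (18,0) rectangle (22,27);
    \fill[black!9] (0,9) rectangle (27,10);
    \fill[black!9] (0,18) rectangle (27,20);
    \draw[blue!55!black,line width=1.4pt]
      (0,0)--(11,9)--(18,20)--(22,18)--(27,27);
    \draw[red!75!black,line width=0.7pt] (11,9)--(9,10);
    \node[root,label=left:{\(r\)}] at (0,0) {};
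    \node[term,label=below right:{\(p_1\)}] at (11,9) {};
    \node[term,label=above left:{\(q_1\)}] at (9,10) {};
    \node[term,label=below right:{\(p_2\)}] at (22,18) {};
    \node[term,label=above left:{\(q_2\)}] at (18,20) {};
    \node[term,label=right:{\(z\)}] at (27,27) {};
    \node[below] at (10,0) {\(2a_1\)};
    \node[below] at (20,0) {\(2a_2\)};
    \node[right] at (27,9.5) {\(a_1\)};
    \node[right] at (27,19) {\(a_2\)};
  \end{tikzpicture}
  \caption{The terminals for \((a_1,a_2)=(1,2)\), where \(X=54\), and the tree
  for \(I=\{2\}\), with \((L,R)=(61,58)\).  The heavy path travels backward
  only when it descends from \(q_2\) to \(p_2\).  Any path through both
  terminals of a block must cross one of that block's two shaded strips
  backward.}
  \Description{Two pairs of terminals lie on a diagonal between the root and
  a far terminal. Each pair spans its own vertical strip and its own
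  horizontal strip. A path visits one terminal of the first pair and both
  terminals of the second; the remaining terminal is a leaf.}
  \label{fig:diagonal}
\end{figure}

\subsection{Forward implication}

Let \(I\subseteq[n]\) and \(A=\sum_{i\in I}a_i\).  Take the path
\(p_0p_1\cdots p_{n+1}\) and insert \(q_i\) immediately before \(p_i\) for each
\(i\in I\); call the result \(P\).  Attach every remaining \(q_i\) to \(p_i\)
as a leaf to obtain a spanning tree \(T_I\).

The only backward travel on \(P\) is a descent of \(a_i\) from \(q_i\) to
\(p_i\) for each \(i\in I\), so \(L(P)=X+2A\) by~\eqref{eq:backward}.  The
attached leaves add \(3(S-A)\) to the length.  They add nothing to the radius,
because by~\eqref{eq:nearest} a leaf \(q_i\) is no deeper than the successor
of \(p_i\) on \(P\).  Therefore
\begin{equation}
  R(T_I)=X+2A,\qquad L(T_I)=X+3S-A.
  \label{eq:forward}
\end{equation}
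When \(A=t\), these values are \(D\) and \(B\), and \(T_I\) is feasible.

\subsection{Reverse implication}

Let \(T\) be any spanning tree, rooted at \(r\), and let \(P\) be its path from
\(r\) to \(z\).  Define
\[
  I=\{i\in[n]: P\text{ visits both }p_i\text{ and }q_i\},\qquad
  A=\sum_{i\in I}a_i.
\]
The two visits need not be consecutive.

Consider \(i\in I\).  If \(p_i\) comes first, then on its way to \(q_i\) the
path crosses the vertical strip \(iK\leq x\leq iK+2a_i\) from right to left.
If \(q_i\) comes first, it crosses the horizontal strip
\(iK\leq y\leq iK+a_i\) from top to bottom.  Either crossing contributes at
least \(a_i\) to \(b(P)\).  The vertical strips are pairwise disjoint, so no
leftward movement is counted twice; the same holds for the horizontal strips
and downward movement.  Thus \(b(P)\geq A\), and~\eqref{eq:backward} gives
\begin{equation}
  R(T)\geq L(P)\geq X+2A.
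  \label{eq:radius}
\end{equation}

For each \(i\in[n]\setminus I\), pick a terminal of block \(i\) that \(P\)
misses.  The edge to its parent is not on \(P\) and has length at least
\(3a_i\) by~\eqref{eq:nearest}.  Different terminals have different parent
edges, so
\begin{equation}
  L(T)\geq L(P)+3(S-A)\geq X+3S-A.
  \label{eq:length}
\end{equation}

If \(T\) is feasible, then~\eqref{eq:radius} gives \(A\leq t\)
and~\eqref{eq:length} gives \(A\geq t\).  So \(I\) solves the
\textsc{Subset Sum} instance, and Theorem~\ref{thm:npc} is proved.\qed

\section{Discussion}
\label{sec:discussion}

\subsection{Why no topology has to be forced}

Two changes remove the structural part of the original argument.  The first is
geometric.  In a horizontal layout, the vertical ranges of the blocks overlap.
One climb can serve the upper terminals of two blocks, and this saving has to
be offset against horizontal backtracking.  That is the task of Zhu's bridge
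inequality.  On the diagonal, each block has two strips of its own, and there
is no saving to offset.

The second change is in how a tree is decoded.  Zhu selects an item when the
\emph{edge} inside its block lies on the path, after proving that every
feasible tree contains all such edges.  We select an item when both
\emph{terminals} lie on the path.  An unselected item then has a terminal off
the path by definition, which is exactly what the parent-edge estimate
requires.  We never have to learn which edges the tree contains or in which
order the path meets the blocks.

\subsection{What else the inequalities give}

Because~\eqref{eq:radius} and~\eqref{eq:length} do not assume feasibility, they
describe all budgets at once.

\begin{corollary}[Exact frontier]
For the terminals of Section~\ref{sec:theory}, the Pareto-optimal pairs
\((L,R)\) are exactly \((X+3S-A,\ X+2A)\), where \(A\) ranges over the subset
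sums of \(a_1,\ldots,a_n\).  For \(a_i=2^{i-1}\), there are \(2^n\) such pairs
on \(2n+2\) terminals.
\end{corollary}

\begin{proof}
Each listed pair is attained, by~\eqref{eq:forward}.  Every tree is matched or
dominated by a listed pair, by~\eqref{eq:radius} and~\eqref{eq:length}.  Pairs
with different values of \(A\) are incomparable.
\end{proof}

\begin{corollary}[Diameter budget]
Theorem~\ref{thm:npc} remains true when \(R(T)\) is replaced by the diameter
\(\max_{u,v\in V}d_T(u,v)\).
\end{corollary}

\begin{proof}
The diameter of a tree is computable in polynomial time.  It is at least
\(L(P)\), so the reverse implication is unchanged.  In \(T_I\), a leaf edge
attached at \(p_i\) is no longer than the part of \(P\) on either side of
\(p_i\), by~\eqref{eq:nearest}.  Hence \(P\) is a longest path of \(T_I\), and
the forward implication also holds.
\end{proof}

\subsection{What is not settled}

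Our coordinates grow with \(S\), as Zhu's do, so the reduction shows weak
NP-hardness.  It does not decide whether the problem is strongly NP-hard or
admits a pseudopolynomial algorithm.  The height-partition guarantee and the
solver of~\cite{Zhu2026} do not depend on the hardness proof, and we have not
revisited them.

\section{Conclusion}

Once the items lie on a diagonal, NP-completeness of the terminal-only
Manhattan cost--radius problem follows from two charges.  A pair visited in
full by the path to the far terminal costs a detour, and any other pair costs
a parent edge.  The radius budget bounds the selected sum from above, the
length budget bounds it from below, and both can be met only at the target.

\end{document}
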